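# The Price of Mixing in Noisy Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixture matrix completion (MMC) asks for $K$ low-rank matrices, given entries copied from them with no record of which matrix supplied each entry. For exact data the known sample complexity is linear in $K$, which suggests that the missing labels cost almost nothing. We show that this fails under noise, and we find the exact cost. For random $d\times n$ matrices of fixed rank $r\ge3$ with unit-norm factors, small noise level $\sigma$, and $K\gg1/\sigma$, MMC has an all-or-nothing threshold at
$$2\sqrt\pi\,(r-1)\,K^2\sigma\log(1/\sigma)\,(d+n)$$
observed entries. Below it, no estimator correlates with a positive fraction of the matrices. Above it, almost all entries of almost all matrices can be recovered with error below the noise level. We also prove a nearly quadratic lower bound in $K$ for Gaussian factors, valid for every rank and every sampling pattern.

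## 1 Introduction

In MMC, introduced by Pimentel-Alarcón [1], each observed entry comes from one of $K$ unknown matrices of rank $r$. The motivating examples include ratings from shared accounts, network distances along changing routes, and reads from mixed DNA samples. All of these measurements have limited precision, and the number of sources can be large.

**Related Work.** The main quantitative result of [1] is that $O(K\max\{r,\log d\})$ exact entries per column identify a generic mixture with enough columns. This is essentially the cost of $K$ separate completion problems, so [1] concludes that mixing is almost free. It proposes adaptations of its algorithm to noise, without guarantees. When labels are known, noise preserves the linear dependence on $K$ [2]. Chen, Ma, Poor and Chen [3] give a noise-stable algorithm for mixtures of low-rank matrices, but they use Gaussian measurements instead of entries and do not determine the optimal dependence on $K$. We know of no earlier information-theoretic lower bound for MMC that is superlinear in $K$, and no earlier sharp threshold under noise.

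All-or-nothing transitions are known for sparse regression [4], Gaussian additive models [5] and planted subgraphs [6]. Those results do not cover our observation model.

**Paper contributions.** We determine how far the conclusion of [1] extends to inexact data.

- **Exact price.** We find the threshold, including its constant, when $\sigma$ is small and $K\sigma$ is bounded below. Hiding the labels multiplies the sample complexity by a factor of order $K\sigma\log(1/\sigma)$.
- **All or nothing.** The same threshold governs weak correlation and almost complete recovery. The lower bound holds with unlimited computation.
- **Arbitrary patterns.** For Gaussian factors of any rank, no fixed choice of observed entries avoids a nearly quadratic dependence on $K$.

## 2 Problem Statement

Let $X^1,\dots,X^K\in\mathbb R^{d\times n}$ have entries $X^k_{ij}=\langle u_i^k,v_j^k\rangle$, with $u_i^k,v_j^k\in\mathbb R^r$. Write $\theta$ for the collection of these $D=K(d+n)$ vectors. For each position $e=(i,j)$, let
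$$y_e=X_e^{k_e}+\sigma z_e,$$
where $k_e$ is uniform on $[K]$, $z_e$ is standard normal, and all these variables are independent. The data $Y$ contain each $y_e$ independently with probability $p$, and mark it as missing otherwise. The labels $k_e$ are hidden. We put $N=pdn$. This is the random sampling model of [1, Theorem 2], with Gaussian noise added as in [1, Appendix D].

Let $\phi_x$ be the density of $\mathcal N(x,\sigma^2)$. Given $\theta$, the value $y_e$ has density
$$\rho_e=\frac1K\sum_k\phi_{X^k_e}.$$
For random $\theta$, let $f=\mathbb E\rho_e$. The information in one entry is
$$\mathcal I=I(\theta;y_e)=\mathbb E\,\mathrm{KL}(\rho_e\|f).$$

### 2.1 The Subtleties of Noisy MMC

**Example 1.** Take $r=3$ and uniformly random unit factors, so that each $X_e^k$ is uniform on $[-1,1]$. Then $\rho_e$ is a kernel density estimate built from $K$ uniform points with bandwidth $\sigma$. If $K\sigma$ is large, it differs from $f$ by only about $(K\sigma)^{-1/2}$. Each entry is measured accurately, but reveals very little about $\theta$.

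This suggests dividing the description length of $\theta$ by $\mathcal I$. Such a count leaves two questions open. First, a rough estimate takes far fewer bits to describe, so it might be available much earlier. Second, a false mixture might reproduce the densities $\rho_e$ by borrowing a few entries from each true matrix. Our main theorem rules out both possibilities.

## 3 Main Theoretical Results

Fix $r\ge3$ and constants $\alpha,\lambda_0>0$. We consider any sequence of problems satisfying the following.

> **(A1)** The vectors $u_i^k,v_j^k$ are independent and uniform on the unit sphere of $\mathbb R^r$.
>
> **(A2)** $\sigma\to0$, $\;K\sigma\ge\lambda_0$, and $n\ge d\ge K^{1+\alpha}$.

The noise may vanish arbitrarily slowly, and $n/d$ may be arbitrarily large. Appendix C relates A1 to the genericity assumption of [1]. Define
$$N^\star=\frac{(r-1)K(d+n)\log(1/\sigma)}{\mathcal I}.$$

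> **Theorem 1.** Assume A1–A2, and fix $\epsilon\in(0,1)$.
>
> **(a)** If $N\le(1-\epsilon)N^\star$, then any matrices $W^1,\dots,W^K$ of unit Frobenius norm computed from $Y$ satisfy
> $$\frac1K\sum_k\mathbb E\max_\ell\frac{\langle W^\ell,X^k\rangle^2}{dn}=O\Big(\frac1{\log(1/\sigma)}\Big).$$
>
> **(b)** If $N\ge(1+\epsilon)N^\star$, there are rank-$r$ estimates $\hat X^1,\dots,\hat X^K$ such that, for every fixed $\delta>0$,
> $$\min_{\pi\in S_K}\frac{\#\{(k,e):|\hat X^{\pi(k)}_e-X^k_e|>\delta\sigma\}}{Kdn}\to0\quad\text{in probability.}$$
>
> **(c)** We have $\mathcal I\asymp1/(K\sigma)$. If $K\sigma\to\infty$, then
> $$N^\star\sim2\sqrt\pi\,(r-1)K^2\sigma\log(1/\sigma)(d+n).$$

A perfect estimate would make the left side of (a) equal to $1/r$. Thus nothing can be estimated until the data suffice to describe the whole mixture at precision $\sigma$, and then almost everything can. Under A1–A2, the rate $O(K\log d)$ per column from [1] remains sufficient exactly when $K\sigma\log(1/\sigma)=O(\log d)$.

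**Remark 1.** Suppose a $d\times d$ matrix is fully observed, with $\sigma\to0$ and $\sigma\ge d^{-1+c}$ for a fixed $c>0$. Theorem 1 places the transition at
$$K\sim\sqrt{\frac{d}{4\sqrt\pi\,(r-1)\,\sigma\log(1/\sigma)}}.$$
Counting parameters would allow $K$ of order $d$.

The next result concerns the Gaussian factors used in the simulations of [1]. It needs neither A1 nor A2.

> **Theorem 2.** Let $K\ge2$, $0<\sigma\le1$ and $1\le r\le d\le n$. Let $X^k=U^k\Theta^k/\sqrt r$, where all entries of $U^k\in\mathbb R^{d\times r}$ and $\Theta^k\in\mathbb R^{r\times n}$ are independent standard normals. Observe $y_e$ on any fixed set of $N$ positions. Then any estimates $W^1,\dots,W^K$ of unit Frobenius norm satisfy, with an absolute constant $C$,
> $$\frac1K\sum_k\mathbb E\max_\ell\frac{\langle W^\ell,X^k\rangle^2}{dn}\le C\Big(\frac{N\log K}{K^2\sigma rn}+\frac{\log K}{rn}+e^{-d/4}\Big).$$

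For large $d\ge K$, constant correlation therefore takes $\Omega(K^2\sigma r/\log K)$ entries per column on average, wherever they are placed. Appendix A proves Theorem 1(c), and Appendix B proves the rest.

## Appendix A. The Information in One Entry

Until Section B.3 we assume A1–A2 and take $\sigma$ sufficiently small. Put
$$\lambda=K\sigma,\qquad L=\log(1/\sigma),\qquad h=(r-1)L,$$
so that $N^\star\mathcal I=Dh$. Constants $c,C>0$ depend only on $r,\alpha,\lambda_0$. Since $1/\sigma\le CK$, every positive power of $K$ dominates every power of $L$.

For any unit $u$ and uniform $v$, the product $x=\langle u,v\rangle$ has the bounded density $f_0(x)\propto(1-x^2)^{(r-3)/2}$ on $[-1,1]$. Let $\bar\phi(y)=\max_{|x|\le1}\phi_x(y)$. For $0\le\gamma\le1$,
$$\mathbb E\phi_x(y)^2\le f(y)\bar\phi(y),\qquad\int_{|y|>1-\gamma}\bar\phi\le1+\gamma/\sigma.\tag{1}$$
Since $\rho_e(y)$ averages $K$ independent variables bounded by $1/\sigma$, it follows that
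$$\operatorname{Var}\rho_e(y)\le\frac{f(y)\bar\phi(y)}K,\qquad\mathbb E(\rho_e(y)-f(y))^4\le\frac{Cf(y)}{\lambda^2}.\tag{2}$$

By independence and symmetry, the chain-rule increments $I(X_e^k;y_e\mid X_e^{<k})=I(X_e^k;y_e,X_e^{<k})$ are nondecreasing in $k$. Hence, for every $T\subset[K]$,
$$I\big((X_e^k)_{k\in T};y_e\big)\le|T|\,\mathcal I/K.\tag{3}$$

**Proof of Theorem 1(c).** Let $\psi(t)=(1+t)\log(1+t)-t$. For $t\ge-1$,
$$\frac{t^2}{2+|t|}\le\psi(t)\le t^2,\qquad|\psi(t)-t^2/2|\le|t|^3.$$
We have $\mathcal I=\int f\,\mathbb E\psi(t_y)$, where $t_y=\rho_e(y)/f(y)-1$. By (2), $\lambda f\,\mathbb E\psi(t_y)\le\sigma\bar\phi$. So $\lambda\mathcal I\le C$, and $|y|>1$ contributes at most $\sigma$ to $\lambda\mathcal I$.

Fix $|y|<1$. Since $\int\phi_0^2=1/(2\sqrt\pi\sigma)$,
$$\lambda\,\mathbb Et_y^2\to\frac1{2\sqrt\pi f_0(y)},\qquad\mathbb Et_y^4=O(\lambda^{-2}).$$
Cauchy–Schwarz gives $\mathbb E\psi(t_y)\ge(\mathbb Et_y^2)^2/\mathbb E[t_y^2(2+|t_y|)]\ge c_y/\lambda$. Fatou's lemma then yields $\lambda\mathcal I\ge c$.

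If $\lambda\to\infty$, then $\mathbb E|t_y|^3=o(1/\lambda)$, so $\lambda f\,\mathbb E\psi(t_y)\to1/(4\sqrt\pi)$. Dominated convergence on $[-1,1]$ gives $\lambda\mathcal I\to1/(2\sqrt\pi)$. ∎

## Appendix B. Proofs

We repeatedly use the Donsker–Varadhan inequality
$$\mathbb E_Pg\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^g.\tag{4}$$
For each small $\eta$, fix a partition of the sphere into *$\eta$-cells* of diameter at most $\eta$ and measure $\asymp\eta^{r-1}$. The Voronoi cells of a maximal $\eta/2$-separated set will do.

### B.1 Below the Threshold

We split the vectors into a *frozen* set, which the data nearly determine, and a remainder whose posterior is spread out. Freezing a fraction $a$ takes about $aDh$ nats. We show that the data supply only about $aN\mathcal I$ nats toward it.

The extremal choice of this set adapts the density-restoring argument of [7] and the spread dichotomy of [8]. Spreadness of a prior was used for inference lower bounds in [6].

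Let $G$ list the $(1/L)$-cells of all $D$ vectors, and put $F=(Y,G)$ and $M=e^{\sqrt L}$. For a set $A$ of vector indices, let $[\theta]_A$ list the $\sigma$-cells of those vectors. Write $\pi_F(A,w)=\mathbb P([\theta]_A=w\mid F)$.

Now choose $A$, as a function of $(F,\theta)$, to maximize
$$M^{(r+1)|A|}\,\pi_F(A,[\theta]_A),$$
breaking ties in a fixed order. Put $\xi=(A,[\theta]_A)$ and $a=\mathbb E|A|/D$.

**Lemma 1.**

1. $H(A)\le D(4a\log L+L^{-4})$.
2. $I(\xi;Y\mid G)\ge(1-o(1))aDh-DL^{-4}$.
3. Let $R$ be a finite-valued function of $\theta$, and let $\tilde\theta$ be a conditionally independent copy of $\theta$ given $(F,\xi,R)$. Let $B$ be the set of indices $z\notin A$ with $\|\theta_z-\tilde\theta_z\|\le M\sigma$. Then
$$\mathbb E|B|\le\frac2{\sqrt L}\Big(H(A)+H(R)+\frac D{\sqrt M}\Big).$$

*Proof.* Subadditivity and concavity of entropy give $H(A)\le Da\log(e/a)$. Part 1 follows from $a\log(e/a)\le a\log(1/t)+t$ with $t=L^{-4}$.

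Let $\Gamma=\pi_F(\xi)/\mathbb P(\xi\mid F)$, evaluated at the realized $\xi$. By Jensen's inequality,
$$\mathbb E\log\Gamma-H(A)\le\log\mathbb E\sum_{A_0,w}\mathbb P(A=A_0)\,\pi_F(A_0,w)=0.\tag{5}$$
Comparing the maximizer with the empty set gives $\pi_F(\xi)\ge M^{-(r+1)|A|}$. Hence
$$H(\xi\mid F)\le H(A)+(r+1)\sqrt L\,aD.$$
On the other hand, $\mathbb P(\xi=(A_0,w)\mid G)\le(C\sigma L)^{(r-1)|A_0|}$, so $H(\xi\mid G)\ge(1-o(1))aDh$. Subtracting proves part 2.

For part 3, condition on $(F,\xi)$, and let $B_0$ be disjoint from $A$. If a list $w'$ of cells on $B_0$ has positive conditional probability, maximality gives
$$\pi_F\big(A\cup B_0,([\theta]_A,w')\big)\le M^{-(r+1)|B_0|}\pi_F(\xi).$$
Therefore $\mathbb P([\theta]_{B_0}=w'\mid F,\xi)\le\Gamma M^{-(r+1)|B_0|}$.

A ball of radius $M\sigma$ meets at most $(CM)^{r-1}\le M^r$ cells. If $\tilde\theta$ were independent of $\theta$ given $(F,\xi)$, we would thus have $\mathbb P(B\supset B_0\mid F,\xi)\le\Gamma M^{-|B_0|}$. Summing over $B_0$ with weights $M^{|B_0|/2}$ would give
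$$\mathbb E\big[(1+\sqrt M)^{|B|}\mid F,\xi\big]\le\Gamma(1+M^{-1/2})^D.$$
The expected divergence of the true joint law from this product law is $I(\theta;\tilde\theta\mid F,\xi)\le H(R)$. Apply (4), (5) and $\log(1+\sqrt M)\ge\sqrt L/2$. ∎

Next we bound how well $(F,\xi)$ predicts the densities $\rho_e$. Fix $s\in(0,1)$ and define
$$\psi_s(t)=\frac{(1+t)^{1+s}-1-(1+s)t}s,\qquad\Psi(q)=\int f\,\psi_s(q/f-1).$$
The function $\psi_s$ is nonnegative and convex. Whenever $t,\,t+t'\ge-1$,
$$\psi_s(t)\le\psi(t)+st^2\le2t^2,\qquad\psi_s(t+t')\le(1+s)\psi_s(t)+C_st'^2.\tag{6}$$
For the first bound, compare second derivatives using $(1+s)x^s\le1+2sx$. The second holds because $\sqrt{\psi_s}$ is Lipschitz on $[-1,\infty)$.

Let $\Lambda=[-1+L^{-2},1-L^{-2}]$, on which $1/f\le CL^r$. For $K$-tuples $u,\tilde u,v$ of unit vectors and $T\subset[K]$, set
$$g_T(u,v)=\frac1K\sum_{k\in T}\big(\phi_{\langle u^k,v^k\rangle}-f\big),$$
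$$\Phi_1(v)=\int_\Lambda f\,\psi_s\big(g_T(u,v)/f\big),\qquad\Phi_2(v)=\int_\Lambda\frac{g_T(u,v)\,g_T(\tilde u,v)}f.$$

**Lemma 2.** For uniform $v$,
$$\mathbb E_v\Phi_1\le(1+Cs)\frac{|T|}K\mathcal I,\qquad\mathbb E_v\Phi_2\le C\mathcal I\Big(\frac{\#\{k\in T:\|u^k-\tilde u^k\|\le M\sigma\}}K+L^{-2}\Big).$$
Let $\Phi$ be either function. Moving each vector that appears in it by at most $K^{-10}$ changes it by at most $C_sK^{-6}$. If $v_1,\dots,v_m$ are independent and uniform, with $m\ge K^{1+\alpha/2}$, then
$$\mathbb E\sup_{u,\tilde u,T}\Big|\frac1m\sum_j\Phi(v_j)-\mathbb E_v\Phi\Big|\le C_sL^{-2}\mathcal I.$$

*Proof.* The density of $y_e$ given the components in $T$ is $f+g_T$. So the first bound follows from (6), (3), (1) and $\mathcal I\asymp1/\lambda$.

In $\mathbb E_v\Phi_2$, terms involving two different components vanish by independence. Term $k$ is at most $K^{-2}\mathbb E_v\int_\Lambda\phi_x\phi_{\tilde x}/f$, where $x=\langle u^k,v^k\rangle$ and $\tilde x=\langle\tilde u^k,v^k\rangle$. This expectation is at most $C/\sigma$, by Cauchy–Schwarz and (1). It is also at most $CL^r/\|u^k-\tilde u^k\|$, because $x-\tilde x$ has density at most $C/\|u^k-\tilde u^k\|$. (This is Kaufman's energy estimate for projections [9].) Use the first estimate for close pairs and the second for the others, noting that $L^r/M\le L^{-2}$.

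On $\Lambda$ we have $|g_T/f|\le CK^2$, and the stated movement changes $g_T$ pointwise by at most $CK^{-8}$. Since $|\psi_s'(t)|\le C_s(1+|t|)$, the continuity claim follows.

For fixed $u,T$, we have $\mathbb E\|g_T\|_2^2\le C/\lambda$. Changing one $v^k$ changes $\|g_T\|_2$ by at most $C/(K\sqrt\sigma)$. By McDiarmid's inequality, $\sqrt\lambda\|g_T\|_2$ has bounded sub-Gaussian norm. Since
$$|\Phi|\le CL^r\big(\|g_T(u,v)\|_2^2+\|g_T(\tilde u,v)\|_2^2\big),$$
$\Phi$ has subexponential norm at most $CL^r/\lambda$. A $K^{-10}$-net for $(u,\tilde u)$, together with all choices of $T$, has at most $e^{CK\log K}$ elements. Bernstein's inequality bounds the expected maximal deviation on this net by
$$CL^r\lambda^{-1}\sqrt{K\log K/m}\le L^{-2}\mathcal I.$$
Continuity extends the bound to all $u,\tilde u$. ∎

**Lemma 3.** Let $q_e=\mathbb E[\rho_e\mid F,\xi]$ and $\tau=\frac1{dn}\sum_e\mathbb E\Psi(q_e)$. For fixed $s$,
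$$\tau\le(1+Cs+o(1))\,a\mathcal I+C_sL^{-2}\mathcal I.$$

*Proof.* Partition the columns into blocks of sizes between $m=\lceil K^{1+\alpha/2}\rceil$ and $2m$. Fix a block $S$, and let $R$ list the $K^{-10}$-cells of all $v_j^k$ with $j\in S$. Then $H(R)\le CmK\log K\le DL^{-4}$. With $\tilde\theta$ and $B$ as in Lemma 1,
$$\mathbb E|B|\le b:=D\big(8a\log L/\sqrt L+L^{-2}\big).$$

Write $\mathbb E'$ for expectation given $(F,\xi,R)$, and let $e=(i,j)$ with $j\in S$. By convexity, $\mathbb E\Psi(q_e)\le\mathbb E\Psi(\mathbb E'\rho_e)$. The part of this integral outside $\Lambda$ is at most $CL^{-2}\mathcal I$, by convexity, (6), (2) and (1).

Let $A_i$ be the set of $k$ for which $u_i^k$ is frozen. It is determined by $\xi$, and
$$\mathbb E'\rho_e-f=\mathbb E'g_{A_i}(u_i,v_j)+\mathbb E'g_{A_i^c}(u_i,v_j).$$
Apply the second bound in (6). Use convexity on the first term, and use the copy $\tilde\theta$ to expand the square of the second. The part inside $\Lambda$ is then at most
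$$(1+s)\,\mathbb E\int_\Lambda f\,\psi_s\Big(\frac{g_{A_i}(u_i,v_j)}f\Big)+C_s\,\mathbb E\int_\Lambda\frac{g_{A_i^c}(u_i,v_j)\,g_{A_i^c}(\tilde u_i,\tilde v_j)}f.$$

The tuples $v_j$ and $\tilde v_j$ have the same $K^{-10}$-cells, so we may replace $\tilde v_j$ by $v_j$ at cost $C_sK^{-6}$. Now average over $j\in S$ and apply Lemma 2. Its uniformity allows $u_i,\tilde u_i,A_i$ to depend on the $v_j$. Summing over rows and averaging over blocks, weighted by size, gives
$$dK\tau\le(1+Cs)\mathcal I\,\mathbb E|A_{\rm row}|+C_s\mathcal I(b+dKL^{-2}),$$
where $A_{\rm row}$ is the set of frozen row vectors. Interchanging rows and columns gives the same bound with $n$ and $A_{\rm col}$. Add the two bounds and divide by $D$. ∎

Let $Q=\bigotimes_eQ_e$ be the law under which each entry is independently missing with probability $1-p$, and otherwise has density $f$.

**Lemma 4.** If $N\le(1-\epsilon)N^\star$, then
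$$\Delta:=I(G;Y)+\mathrm{KL}(P_Y\|Q)=O(D/L).$$

*Proof.* Order the positions. Let $\nu_e$ be the law of $Y_e$ given $(Y_{<e},\xi,G)$. The chain rule gives
$$\Delta+I(\xi;Y\mid G)=\sum_e\mathbb E\,\mathrm{KL}(\nu_e\|Q_e).\tag{7}$$
Let $\mu_e$ be missing with probability $1-p$, and otherwise have density $q_e^<=\mathbb E[\rho_e\mid Y_{<e},\xi,G]$.

The pair $(\xi,G)$ is a function of $(\theta,A)$. Hence $\nu_e$ and $\mu_e$ are the conditional averages, given $(Y_{<e},\xi,G)$, of $P_{Y_e\mid\theta,A,Y_{<e}}$ and $P_{Y_e\mid\theta}$. Joint convexity of divergence yields
$$\sum_e\mathbb E\,\mathrm{KL}(\nu_e\|\mu_e)\le\sum_eI(Y_e;A\mid\theta,Y_{<e})\le H(A).$$
Apply (4) to $s\log(d\mu_e/dQ_e)$, and then use $\log x\le x-1$:
$$\mathrm{KL}(\nu_e\|Q_e)\le(1+1/s)\,\mathrm{KL}(\nu_e\|\mu_e)+p\Psi(q_e^<).$$
Also $\mathbb E\Psi(q_e^<)\le\mathbb E\Psi(q_e)$ by convexity. Thus (7) is at most $(1+1/s)H(A)+N\tau$. Lemmas 1 and 3, with $N\mathcal I\le(1-\epsilon)Dh$, give
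$$\Delta\le aDh\big[(1-\epsilon)(1+Cs)-1+o(1)\big]+C_sD/L.$$
Choose $s=s(\epsilon)$ so that the bracket is eventually negative. ∎

**Proof of Theorem 1(a).** Resample each vector uniformly within its $(1/L)$-cell, obtaining matrices $\bar X^k$. These have the prior law, and differ from $X^k$ by at most $2/L$ in every entry. By independence and data processing,
$$\sum_kI(\bar X^k;Y)\le I(G;Y)=O(Kn/L).$$

Fix $W$ with $\|W\|_F=1$ and columns $W_j$. Given the row vectors, $\langle W,\bar X^k\rangle$ is a sum over columns of independent centered terms bounded by $\sqrt d\,\|W_j\|$. It is therefore sub-Gaussian with variance proxy $d$, and $\mathbb E\exp(\langle W,\bar X^k\rangle^2/(4d))\le2$. Applying (4) against the product of the laws of $\bar X^k$ and $Y$ gives
$$\mathbb E\max_\ell\frac{\langle W^\ell,\bar X^k\rangle^2}{4d}\le I(\bar X^k;Y)+\log(2K).$$
Average over $k$, divide by $n$, and use $|\langle W,\bar X^k-X^k\rangle|\le2\sqrt{dn}/L$. ∎

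### B.2 Above the Threshold

Our estimator draws $\theta'$ from the posterior given $Y$. It then resamples every vector uniformly within its $(\sigma/L)$-cell. Call the result $\hat\theta$, with matrices $\hat X^\ell$ and densities $\hat\rho_e$. Marginally, $\hat\theta$ has the prior law.

We first show that the densities are learned, using the concavity ("area") argument found in [4, 5].

**Lemma 5.** If $N\ge(1+\epsilon)N^\star$, then $\mathbb E\|\rho_e-\hat\rho_e\|_2^2=o(1/\lambda)$.

*Proof.* Let $R$ list the $(\sigma/L)$-cells of $\theta$, and put $\bar\rho_e=\mathbb E[\rho_e\mid R]$. Given $R$, the variables $\phi_{X_e^k}(y)$ are independent and nonnegative. Each ranges over an interval of length at most
$$w(y)=\frac{2\sigma}L\max_{|x|\le1}|\phi_x'(y)|,$$
so its variance is at most $w(y)$ times its mean. Thus $\operatorname{Var}(\rho_e(y)\mid R)\le w(y)\bar\rho_e(y)/K$. Bounding KL by $\chi^2$ gives
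$$\mathbb E\,\mathrm{KL}(\rho_e\|\bar\rho_e)\le\frac1K\int w\le\frac C{L\lambda}.\tag{8}$$

Write $J(p)=I(\theta;Y)$ and $p^\star=N^\star/(dn)$. By (8),
$$J((1+\epsilon)p^\star)\le H(R)+\frac{CN^\star}{L\lambda}\le(1+o(1))Dh.$$
On the other hand, $J(p)=N\mathcal I-\mathrm{KL}(P_Y\|Q)$. Lemma 4 therefore gives $J((1-\epsilon')p^\star)=(1-\epsilon'-o(1))Dh$ for each fixed $\epsilon'\in(0,1)$.

The derivative $J'(p)=\sum_eI(\theta;y_e\mid Y_{-e})$ is nonincreasing, because the entries are independent given $\theta$. Compare it with the chord between these two points and use symmetry of the positions:
$$I(\theta;y_e\mid Y_{-e})\le(\epsilon'+o(1))\,\mathcal I/\epsilon.$$
Since $\epsilon'$ is arbitrary, $q=\mathbb E[\rho_e\mid Y_{-e}]$ satisfies $\mathbb E\,\mathrm{KL}(\rho_e\|q)=o(1/\lambda)$.

The same holds for the density $\rho_e'$ of $\theta'$, because $(\theta',Y)$ has the law of $(\theta,Y)$. Moreover, (8) applies to both $\rho_e'$ and $\hat\rho_e$, with the same cell average. Squared Hellinger distance is at most KL, so the triangle inequality gives
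$$\mathbb E\|\sqrt{\rho_e}-\sqrt{\hat\rho_e}\|_2^2=o(1/\lambda).$$
For any constant $t\ge2\sup f_0$, we have pointwise
$$(\rho_e-\hat\rho_e)^2\le4t(\sqrt{\rho_e}-\sqrt{\hat\rho_e})^2+16t^{-2}\big[(\rho_e-f)^4+(\hat\rho_e-f)^4\big].$$
By (2), $\limsup\lambda\,\mathbb E\|\rho_e-\hat\rho_e\|_2^2\le C/t^2$. Let $t\to\infty$. ∎

It remains to exclude false mixtures. We work first on the leading $d\times d$ blocks. Let $W$ be this block of $\hat X^1$, and define
$$\kappa(w,x)=e^{-(w-x)^2/(4\sigma^2)},\qquad Z_k=\frac1{d^2}\sum_{e\in[d]^2}\Big[\kappa(W_e,X_e^k)-\int\kappa(W_e,\cdot)f_0\Big].$$
The identity $\int\phi_w\phi_x=\kappa(w,x)/(2\sqrt\pi\sigma)$ and symmetry of the posterior in the components give
$$\mathbb E\sum_kZ_k=2\sqrt\pi\lambda\;\mathbb E\langle\rho_e-f,\hat\rho_e-f\rangle.$$
Both $\rho_e-f$ and $\hat\rho_e-f$ have expected squared norm $(1+o(1))/(2\sqrt\pi\lambda)$. Lemma 5 therefore implies
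$$\mathbb E\sum_kZ_k\to1.\tag{9}$$

To show that few terms matter in (9), we use the following inequality.

**Lemma 6 (from [10, Theorem 3.3]).** Let $U_1,\dots,U_d,V_1,\dots,V_d$ be independent. Let $\zeta_{ij}$ be kernels bounded by $1$ in absolute value and centered in each argument separately. Suppose that $\sum_i\mathbb E\zeta_{ij}(U_i,v)^2$ and $\sum_j\mathbb E\zeta_{ij}(u,V_j)^2$ are always at most $b_1^2$, and that $\sum_{ij}\mathbb E\zeta_{ij}(U_i,V_j)^2\le b_2^2$. Then, with absolute constants,
$$\mathbb P\Big(\Big|\sum_{ij}\zeta_{ij}(U_i,V_j)\Big|\ge x\Big)\le C\exp\big(-c\min\{x/b_2,\ (x/b_1)^{2/3},\ x^{1/2}\}\big).$$

The cited theorem has $\min\{x^2/b_2^2,x/b_3\}$ in place of $x/b_2$, where $b_3$ is an operator norm that is at most $b_2$. The form above follows from $t^2\ge t-1$.

**Lemma 7.** Let $\mathcal K=\{k:|Z_k|>L^{-4}\}$. With probability at least $1-e^{-d}$,
$$|\mathcal K|\le CL^3,\qquad\sum_{k\notin\mathcal K}|Z_k|\le C/L.$$

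*Proof.* First suppose $W$ is fixed. The $Z_k$ are then independent, and Lemma 6 applies to $d^2Z_k$ with $b_1^2=Cd\sigma$ and $b_2^2=Cd^2\sigma$. Put $\omega(t)=\min\{L^2t,\sqrt t\}$. Since $|Z_k|\le1$ and $\sigma^{-1/3}\ge L^2$, we get
$$\mathbb P(|Z_k|\ge t)\le Ce^{-cd\,\omega(t)}.$$
After decreasing $c$, this gives $\mathbb E\exp\big(cd\sum_k\omega(|Z_k|)\big)\le C^K$.

For the actual $W$, the law of its $2d$ vectors given $\theta$ is a mixture of uniform laws on products of $(\sigma/L)$-cells. Its density with respect to the prior is at most $e^{CdL}$. Since $K\le d$, Markov's inequality gives $\sum_k\omega(|Z_k|)\le CL$ with probability at least $1-e^{-d}$. Finally, $\omega(t)=L^2t$ for $t\le L^{-4}$, and $\omega(t)\ge L^{-2}$ otherwise. ∎

The next lemma says that a minor assembled from several components is rarely close to singular. It is a quantitative counterpart of the checksum argument in [1, 11].

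**Lemma 8.** There is $\beta>0$ such that the following hold with probability $1-O(e^{-d^{1/3}})$.

1. For all $k\ne k'$, the average of $\exp(-(X_e^k-X_e^{k'})^2/(16\sigma^2))$ over $e\in[d]^2$ is at most $\sigma^\beta$.
2. For every nonconstant coloring $\chi:[r+1]^2\to[K]$, at most a fraction $\sigma^\beta$ of the tuples $(i_1,\dots,i_{r+1},j_1,\dots,j_{r+1})\in[d]^{2r+2}$ satisfy
$$\Big|\det\big(X^{\chi(t,t')}_{i_tj_{t'}}\big)_{t,t'}\Big|\le\sqrt\sigma.$$

*Proof.* For distinct rows and distinct columns, the determinant is a polynomial that is affine in each factor vector. We claim that it is nonzero.

Some two positions in different rows and different columns have different colors. Otherwise, any two positions in a common row or column could be compared through a third, and $\chi$ would be constant. Extend these two positions to a permutation. Let $X^k$ be the indicator matrix of the permutation's positions of color $k$. Each $X^k$ has rank at most $r$, and the mixed determinant is $\pm1$. This proves the claim.

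For a uniform unit vector $u$, boundedness of $f_0$ shows that a nonzero affine function $w_0+\langle w,u\rangle$ has modulus at most $t\max\{|w_0|,\|w\|\}$ with probability at most $Ct$. Apply this inductively to a nonzero coefficient, one vector at a time. It follows that our determinant has modulus at most $t$ with probability at most $Ct^c$. The constants are uniform, since there are finitely many colorings up to renaming.

Tuples with repetitions form a fraction $O(1/d)$. Hence the fraction in part 2 has mean at most $C\sigma^c$. The average in part 1 has mean at most $C\sigma$.

Changing the vectors of one row or column changes either quantity by at most $(r+1)/d$. By McDiarmid's inequality, a deviation of $d^{-1/4}\le C\sigma^{1/4}$ has probability at most $e^{-c\sqrt d}$. Take a union bound over the at most $2K^{(r+1)^2}$ quantities. ∎

**Proof of Theorem 1(b).** We have $\min\{\kappa(w,x),\kappa(w,x')\}\le e^{-(x-x')^2/(16\sigma^2)}$. On the events of Lemmas 7 and 8, it follows that
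$$\sum_kZ_k\le\frac1{d^2}\sum_{e\in[d]^2}\max_{k\in\mathcal K}\kappa(W_e,X_e^k)+|\mathcal K|^2\sigma^\beta+\frac CL,$$
where an empty maximum is zero. Off these events, use $\sum_kZ_k\le K\le d$. By (9), the average of the maxima tends to $1$ in expectation.

Each maximum is at most $1$. So, with probability tending to one, all but an $o(1)$ fraction of the positions admit a $k\in\mathcal K$ with $|W_e-X_e^k|\le\delta\sigma$. Color each such position by one such $k$.

Choose $r+1$ rows and $r+1$ columns independently and uniformly from $[d]$. The resulting minor is fully colored with probability $1-o(1)$. In that case its mixed determinant is $O(\sigma)$, because the corresponding minor of $W$ vanishes. By Lemma 8, the probability that it is fully colored with more than one color is at most
$$|\mathcal K|^{(r+1)^2}\sigma^\beta=o(1).$$
Its first two diagonal positions are independent and uniform, and they have the same color with probability $1-o(1)$. Thus a single color covers a $1-o(1)$ fraction of the block.

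By symmetry, with probability tending to one, all but $o(K)$ of the $\hat X^\ell$ match some $X^k$ in this sense. Lemma 8(1), applied to $\hat\theta$, prevents two of them from matching the same $X^k$. Extend this matching to a permutation.

Finally, the law of $(\theta,\hat\theta)$ is invariant under simultaneous column permutations. The first $d$ columns may therefore be treated as a uniform sample without replacement. By Hoeffding's inequality and a union bound over the $K^2$ pairs $(k,\ell)$, with probability tending to one, every agreement fraction on the block is within $d^{-1/4}$ of its value on the whole matrix. ∎

### B.3 Arbitrary Patterns

**Proof of Theorem 2.** Let $g(y)=e^{-|y|/4}/8$ and $\tilde f=(1-1/K)f+g/K$. We still have $\operatorname{Var}\rho_e\le f/(K\sigma)$. Therefore
$$\mathcal I\le\mathbb E\,\mathrm{KL}(\rho_e\|\tilde f)\le\int\frac{\operatorname{Var}\rho_e+(f-\tilde f)^2}{\tilde f}\le\frac1{K\sigma}\int\frac f{\tilde f}+\frac2K.$$
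Splitting at $|y|=4\log K$ gives $\int f/\tilde f\le16\log K+8\,\mathbb Ee^{|y_e|/2}$. The last expectation is bounded, since $\mathbb Ee^{\pm X_e^k/2}=(1-1/(4r))^{-r/2}$ and $\sigma\le1$.

The components are independent, and the observations are independent given $\theta$. Hence
$$\sum_kI(U^k,\Theta^k;Y)\le N\mathcal I\le\frac{CN\log K}{K\sigma}.$$

The event $E_k=\{\|U^k\|_{\rm op}\le3\sqrt d\}$ fails with probability at most $e^{-d/2}$. For fixed $W$ of unit norm, and given $U^k$ in this event, $\langle W,X^k\rangle$ is centered normal with variance at most $9d/r$. As in the proof of Theorem 1(a), inequality (4) gives
$$\mathbb E\Big[\mathbf 1_{E_k}\max_\ell\langle W^\ell,X^k\rangle^2\Big]\le\frac{36d}r\big(I(U^k,\Theta^k;Y)+\log(2K)\big).$$
By Cauchy–Schwarz, the complement of $E_k$ contributes at most $\mathbb E[\mathbf 1_{E_k^c}\|X^k\|_F^2]\le Cdn\,e^{-d/4}$. Average over $k$ and divide by $dn$. ∎

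## Appendix C. More about our Assumptions

**Genericity.** The theory in [1] assumes an absolutely continuous law on rank-$r$ matrices. Theorem 2 satisfies this directly, whereas A1 does not. However, adding independent $\mathcal N(0,\eta^2I)$ vectors to the factors makes the law absolutely continuous. If $\eta=o(\sigma/\sqrt{dn})$, the expected divergence between the two conditional data laws is $O(dn\eta^2/\sigma^2)=o(1)$. Both sides of Theorem 1 then carry over, with $o(1)$ in place of the rate in (a). So the same threshold occurs for mixtures that are generic in the sense of [1].

**The range of parameters.** The condition $d\ge K^{1+\alpha}$ is automatic if $K\sigma\ge K^\alpha$ and $N^\star\le dn$. If instead $K\to\infty$ and $K\sigma\to0$, with $d\ge K^{1+\alpha}$, we can add noise until its level is $1/K$. Theorem 1(b) then gives accuracy $1/K$ on almost all entries from $O(K\log K)$ entries per column, which is within the rate of [1]. Thus, at fixed rank and for recovery with vanishing error, the quadratic price begins only once $K$ passes $1/\sigma$.

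**What remains open.** The exact constant is proved for fixed $r\ge3$ and spherical factors. For Gaussian factors or growing rank we prove only the lower bound of Theorem 2. Our estimator samples from the posterior, and we do not know whether $N^\star$ can be reached in polynomial time.
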